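# Learning the Largest Stackelberg Equilibrium with an Application to Electric Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who prices $d$ resources so that the followers' equilibrium matches a target distribution, and who observes only the squared distance to that target. This cost ignores scale. In electric ride-hailing it has a continuum of Stackelberg equilibria, including some in which almost every vehicle is parked. We ask whether the leader can learn the equilibrium with the most vehicles in service without ever observing their number, and we show that it can. In any strongly monotone game with linear prices, adding a positive multiple of the target-weighted price to the cost leaves no stationary point at which the market is nonempty. With sufficient subsidies, a zeroth-order method on this tilted cost moves from any accurate equilibrium to a nearly largest one in $\mathrm{poly}(d)\,\epsilon^{-2}$ rounds, at cost at most $\epsilon$ in every round. For separable revenues no starting point is needed if prices may exceed the largest marginal revenue, whereas a slightly lower price cap can force $2^{\Omega(d)}$ rounds. For ride-hailing markets without district caps, we deploy the whole fleet without subsidies and with regret independent of the horizon.

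## I. Introduction

Authorities that regulate shared infrastructure often state their goals as proportions, since they do not know how many users are present. Prices, however, affect both where users go and whether they take part at all.

Electric ride-hailing is an example. Maddux, Maljkovic, Geroliminis and Kamgarpour [1] model an authority that sets a charging price in each district, while competing companies decide how many vehicles to send there. The authority does not know the number of operating vehicles, so its cost compares their normalized distribution with a target. A nearly empty city can therefore be exactly optimal. This paper asks whether the authority can learn the *largest* optimal market from the same scalar feedback, although that feedback takes the same value at all optimal markets.

Existing methods do not answer this question. The algorithm of [1] attains regret of order $\sqrt T$ when the cost lies in a reproducing kernel Hilbert space (RKHS). For the squared exponential kernel its bound grows exponentially with the dimension, and it does not distinguish between minimizers. Zeroth-order methods [2], including recent versions for nonsmooth responses [3], [4], scale polynomially but guarantee only stationarity or local optimality. The global guarantees in [5]–[7] require a vector observation, such as the demand or the constraint violation. Non-uniqueness of the leader's optimum in related pricing games is noted in [8], where it motivates a search for local optima.

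We make three contributions:

- We show that a known linear tilt removes the stationary points of the leader's cost. This yields an algorithm that nearly maximizes the unobserved market size in polynomially many rounds. It needs no kernel assumption and tolerates curved constraints and adversarial equilibrium errors.
- For separable revenues, we locate the price cap needed for efficient learning. If $H$ bounds the marginal revenues, a cap of $H+1$ permits polynomial learning, while a cap of $H-1$ can force exponentially many rounds.
- For the market of [1], we bound the subsidy needed to approach the largest size. Without district caps, we obtain full deployment with no subsidy, and regret bounded independently of $T$.

Several ingredients are borrowed. Selecting a minimizer by a small perturbation is classical [9]. That the gradient of the social cost gives a descent direction in price space appears in [7] for interior equilibria. Our update combines the online-to-nonconvex conversion of [10] with Gupal's estimator [11], and its analysis uses a moving comparator as in [12]. The new step is an inequality for the tilted cost that survives when constraints bind and the response becomes singular.

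*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_m$ for the unit vectors, and $P$ for the orthogonal projection onto $\mathbf 1^\perp$. Vector inequalities hold coordinatewise. Throughout, $d\ge2$.

## II. Problem setup

The leader announces prices $\pi\in\mathbb R^d$ for $d$ resources, which we call districts. Each of $N$ followers chooses $x_i\in\mathcal X_i\subset\mathbb R^d_+$ and receives
$$U_i(x;\pi)=u_i(x)-\langle\pi,x_i\rangle .$$
The leader knows neither the revenues $u_i$ nor the action sets.

### A. Lower-level game

Let $\mathcal X=\prod_i\mathcal X_i$ and $v(x)=(-\nabla_{x_i}u_i(x))_{i=1}^N$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex, and $0\le x_i'\le x_i\in\mathcal X_i$ implies $x_i'\in\mathcal X_i$. Each $u_i$ is continuously differentiable. On $\mathcal X$, the map $v$ is $\alpha$-strongly monotone, $|v_{i,m}|\le H$, and $\sum_i\mathbf 1^\top x_i\le M$.

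For each $\pi$ there is a unique Nash equilibrium $x^*=x^*(\pi)$. With load $X(\pi)=\sum_ix_i^*(\pi)$, it is characterized by [13, Proposition 1.4.2 and Theorem 2.3.3]
$$\langle v(x^*),x-x^*\rangle+\Big\langle\pi,\sum_ix_i-X(\pi)\Big\rangle\ge0\qquad\forall x\in\mathcal X.\tag{1}$$
Put $\ell=N/\alpha$. Adding (1) at two prices gives the standard cocoercivity bound (see also [6, Lemma 4])
$$\langle\pi-\pi',X(\pi')-X(\pi)\rangle\ge\alpha\|x^*(\pi)-x^*(\pi')\|^2\ge\frac1\ell\|X(\pi)-X(\pi')\|^2.\tag{2}$$
In particular, $X$ is $\ell$-Lipschitz. Since a follower may withdraw from any district, (1) also gives
$$X_m(\pi)>0\ \Longrightarrow\ \pi_m\le H.\tag{3}$$

### B. Stackelberg game

A nonzero load $X=\sum_ix_i$ has *size* $n=\mathbf 1^\top X$ and *distribution* $s=X/n$. The leader has a target distribution $\xi$ with smallest entry $\xi_{\min}>0$, and its cost is
$$J(x)=\|s-\xi\|^2 .$$
We assign cost $2$ to the empty market. We write $n(\pi)$, $s(\pi)$ and $J(\pi)$ for the values at $x^*(\pi)$. The admissible prices are
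$$\Pi=[-B,H+1]^d,$$
where $B\ge0$ is the largest permitted subsidy.

As in [1], an $\epsilon$-Stackelberg equilibrium is a price vector together with an $\epsilon$-Nash equilibrium, such that no other such pair has a cost lower by more than $\epsilon$. Since $J\ge0$, the pair $(\pi,x^*(\pi))$ qualifies whenever $J(\pi)\le\epsilon$.

**Definition 1.** The *largest size* is $n^*=\max\{n\ge0:\ n\xi\in\sum_i\mathcal X_i\}$.

No profile of zero cost has size above $n^*$. Our goal is a price vector with cost at most $\epsilon$ and size close to $n^*$.

## III. Motivating example: Ride-hailing markets

In the market of [1], company $i$ owns $M_i$ vehicles, and
$$\mathcal X_i=\{x_i\in[0,x_{i,\max}]^d:\mathbf 1^\top x_i\le M_i\},\qquad u_i(x)=\sum_m\frac{W_mx_{i,m}}{S_m},\qquad S_m=\Delta_m+\sum_jx_{j,m}.$$
Here $W_m>0$ is the revenue potential of district $m$, and $\Delta_m>0$ models abandonment. Set $M=\sum_iM_i$ and $\mu=\min_i\min\{M_i,x_{i,\max}\}$.

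The marginal revenue $-v_{i,m}=W_m(S_m-x_{i,m})/S_m^2$ lies between
$$\underline H=\min_m\frac{W_m\Delta_m}{(M+\Delta_m)^2}\qquad\text{and}\qquad H=\max_m\frac{W_m}{\Delta_m}.$$
The Jacobian of $v$ has one block $W_mS_m^{-2}(I+(\mathbf 1-2q)\mathbf 1^\top)$ per district, where $q_i=x_{i,m}/S_m$. We have $\|q\|\le1-\Delta_m/S_m$ and
$$\|z\|^2+(\mathbf 1^\top z)^2-2(\mathbf 1^\top z)\langle q,z\rangle\ge(1-\|q\|)\|z\|^2 .$$
Hence Assumption 1 holds with $\alpha=\min_mW_m\Delta_m/(M+\Delta_m)^3$. Moreover, $v$ is $L$-Lipschitz with $L=(N+1)\max_mW_m/\Delta_m^2$.

For every $n\in(0,N\mu]$, the prices
$$\pi_m=W_m\frac{\Delta_m+(1-1/N)n\xi_m}{(\Delta_m+n\xi_m)^2}$$
make $x_i=n\xi/N$ the Nash equilibrium. These are exact Stackelberg equilibria of arbitrarily small size. In the two-district instance of [1], prices of about $(30.6,44.6)$ attain zero cost with one tenth of the fleet in service. The experiment there excludes such prices by capping them at $5$. Theorem 2 below shows that a low cap is not a general remedy.

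The cost also has plateaus. If $\pi_1<W_1/\Delta_1$ and all other prices exceed $H$, only district 1 is served. Thus $J$ has an open set of nonoptimal stationary points in $\Pi$. It is therefore not analytic on $\Pi$, and it lies outside the RKHS of the squared exponential kernel.

## IV. Learning the largest Stackelberg equilibrium

In round $t$, the leader announces one vector $\pi^t$, and the followers reach an approximate equilibrium $x^t$. The regret is $R^T=\sum_{t\le T}(J(x^t)-\inf_\Pi J)$. The leader knows $\xi$ and the constants in the assumptions.

**Assumption 2.** The leader observes only $J(x^t)$, where $x^t\in\mathcal X$ and $\|x^t-x^*(\pi^t)\|\le\eta$. The error may depend arbitrarily on the past and on $\pi^t$.

The inner loop of [1] has mean squared error at most $CK^{-c}$ after $K$ steps. By Markov's inequality, it satisfies Assumption 2 in all $T$ rounds with probability $1-\delta$ once $K\ge(CT/(\delta\eta^2))^{1/c}$.

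The next assumption is used only to find a first equilibrium. It holds in Section III.

**Assumption 3.** Revenues are separable: $u_i(x)=\sum_mu_{i,m}(x_{1,m},\dots,x_{N,m})$. For some $\mu>0$, every $\mathcal X_i$ contains $\{x_i\ge0:\mathbf 1^\top x_i\le\mu\}$. Whenever district $m$ has load below $\mu$, some follower has $v_{i,m}<0$.

### A. Algorithm and analysis

The leader descends on the *tilted cost*
$$f(\pi)=J(\pi)+\tau\langle\xi,\pi\rangle$$
until some price reaches the floor. The tilt rewards low prices, while $J$ keeps the distribution near the target.

Let $n_0>0$ be a lower bound on the initial size. Put
$$\Lambda=B+H+1,\qquad A=\min\{1,n_0/(8\ell)\},\qquad\kappa=\Lambda/A .$$
For accuracy $\epsilon$ and failure probability $\delta$, choose
$$\tau=\frac{\epsilon}{8\Lambda},\quad a=\frac{A\tau}{2d},\quad\sigma=\frac{A^2\tau}{256d^2},\quad V=2\sqrt{d\epsilon},\quad\lambda=\frac A{16},\quad\gamma=\frac{A\tau^2}{8d}.\tag{4}$$
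With $L_p=4d/A$, the step size $h$ and the tolerated observation error $\nu$ are
$$h=\min\Big\{\frac\sigma V,\ \frac{\lambda\gamma}{8L_pV^2},\ \frac{a\lambda}{64dV^2\log(3/\delta)}\Big\},\qquad\nu=\frac{\gamma\sigma}{8\sqrt d\,V}.\tag{5}$$

**Algorithm 1.** Given an initial price vector $y_0$, set $w_0=0$. For $k=0,1,\dots$:

1. If some entry of $y_k$ is below $-B+2\sigma$, return $\hat\pi=y_k$.
2. Draw $\theta\in[0,1]$ and $\zeta\in[-\sigma,\sigma]^d$ uniformly and independently. Set $z_k=y_k+\theta hw_k$.
3. For each $m$, let $\zeta^{m,\pm}$ be $\zeta$ with entry $m$ replaced by $\pm\sigma$. Announce $z_k+\zeta^{m,+}$ and $z_k+\zeta^{m,-}$ in consecutive rounds, observe $J^+$ and $J^-$, and set $\hat G_{k,m}=(J^+-J^-)/(2\sigma)+\tau\xi_m$.
4. Set $y_{k+1}=y_k+hw_k$. Let $w_{k+1}$ be the projection of $w_k-\lambda\hat G_k$ onto $\{w:\|w\|\le V\}$.

Without an initial price vector, the leader first balances a small market, one district at a time. Number the districts so that $\xi_1$ is the largest target share, and define
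$$\rho=\frac{\mu\xi_1}{4\ell},\quad\omega=\frac{\sqrt a}{24d},\quad\phi_m=\frac{\xi_m}{\xi_1+\xi_m},\quad\psi_m(\phi)=\|(1-\phi)e_1+\phi e_m-\xi\|^2 .$$

**Algorithm 2.** For each nonnegative $b\in\{H+1,H+1-\rho,H+1-2\rho,\dots\}$, run this trial:

1. For each $m\ge2$, hold the price of district 1 at $b$ and all prices outside $\{1,m\}$ at $H+1$. Lower the price of $m$ from $H+1$ in steps of $\omega\rho$ until the observed cost is at most $\psi_m(\phi_m-2\omega)$.
2. Form $y_0$ from $b$ and the $d-1$ prices found, and run Algorithm 1.
3. Announce its output $\hat\pi$. If the observed cost is at most $\epsilon/2$, return $\hat\pi$.

A trial is abandoned if it would announce a price outside $\Pi$, or a negative price in step 1. It is also abandoned if step 2 observes a cost above $\epsilon$ or exceeds $\epsilon/(2h\gamma)$ iterations.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose*
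$$0<\sqrt\epsilon\le\min\Big\{\xi_{\min},\frac1{d^{3/2}\kappa}\Big\},\qquad\eta\le\frac{A\ell\nu}{3d\sqrt{Nd}} .$$

1) *Let $y_0\in\Pi$ satisfy $n(y_0)\ge n_0$ and $J(y_0)\le a$. With probability at least $1-\delta$, Algorithm 1 stops within $\mathcal O(d^5\kappa^4\epsilon^{-2}\log(3/\delta))$ rounds, all its prices lie in $\Pi$, and every realized cost is at most $\epsilon$. Its output satisfies $J(\hat\pi)\le\epsilon$ and, if $B>1$,*
$$n(\hat\pi)\ge n^*-\frac M{\xi_{\min}}\Big(\sqrt\epsilon+\frac{2H}{B-1}\Big).\tag{6}$$

2) *Let Assumption 3 also hold, and take $n_0=\mu/8$. With probability at least $1-\delta$, Algorithm 2 returns such a $\hat\pi$ within $\mathcal O(d^6\kappa^5\epsilon^{-2}\log(3/\delta))$ rounds. The realized cost exceeds $\epsilon$ in only $\mathcal O(d^5\kappa^3\epsilon^{-1/2})$ of them.*

The two losses in (6) come from the tolerance on the distribution and from the bound on subsidies. Both can be made arbitrarily small at polynomial cost. Taking $\epsilon$ of order $T^{-1/2}$ in part 2, and repeating $\hat\pi$ after termination, gives $R^T=\mathcal O(\sqrt T)$ with a constant polynomial in $d$ and $\kappa$.

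The proof uses two elementary bounds and two lemmas. For nonzero loads $X,X'$, the identity $s'-s=(I-s\mathbf 1^\top)(X'-X)/n'$ and its symmetric version give
$$\|s-s'\|\le\frac{2\sqrt d\,\|X-X'\|}{\max\{n,n'\}}.\tag{7}$$
Since $J\le2$, it follows that
$$|J(x^t)-J(\pi^t)|\le6\sqrt{Nd}\,\eta/n(\pi^t).\tag{8}$$
This also holds when $x^t=0$, because the right side is then at least $6$. In Theorem 1, observations are thus $\nu$-accurate whenever $n(\pi^t)\ge2A\ell/d$.

The first lemma describes the geometry of the cost. Define
$$r=s-\xi,\qquad g=r-\langle r,s\rangle\mathbf 1 .$$
The leader cannot observe $g$, which is used only in the analysis.

**Lemma 1.** *On a cube of prices where $n\ge2A\ell$, the map $s$ is $(\sqrt d/A)$-Lipschitz, $g$ is $L_p$-Lipschitz, and $\|g\|\le2\sqrt{dJ}$. Moreover,*
$$\langle g,\xi\rangle=-J,\qquad\langle g,\nabla J\rangle\le-A\|\nabla J\|^2\quad\text{almost everywhere}.\tag{9}$$

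*Proof.* The claim on $s$ follows from (2) and (7). Since $\langle r,s\rangle-\langle r',s'\rangle=\langle s-s',s+s'-\xi\rangle$, we have $\|g-g'\|\le4\sqrt d\,\|s-s'\|$. Also $\|g\|\le(1+\sqrt d)\|r\|$ and $\langle g,\xi\rangle=\langle r,\xi-s\rangle=-J$.

By Rademacher's theorem, $D=-\partial X/\partial\pi$ exists almost everywhere, and the chain rule gives $\nabla J=-(2/n)D^\top g$. By (2), $\langle z,Dz\rangle\ge\|Dz\|^2/\ell$ for all $z$. This is equivalent to $\|D-\frac\ell2I\|\le\frac\ell2$, so it holds for $D^\top$ too. Hence
$$\langle g,\nabla J\rangle\le-\frac2{n\ell}\|D^\top g\|^2=-\frac n{2\ell}\|\nabla J\|^2 .\qquad\blacksquare$$

This explains the choice of tilt. If $\nabla J=-\tau\xi$, then (9) gives $\tau J\le-A\tau^2\|\xi\|^2$, which is impossible. Step 2 below makes this uniform over a neighborhood, so that it also covers kinks.

The second lemma turns such a bound into descent. It holds for any positive $a,\sigma,V,\lambda,\gamma$ and any $\tau\ge0$, with $h$ and $\nu$ given by (5). Write $Q(y)=y+[-2\sigma,2\sigma]^d$.

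**Lemma 2.** *Let $\sigma\le a\lambda/(4\sqrt d\,V)$. Let $\Omega$ be a Borel set and $p$ a vector field such that, for each $y\in\Omega$, the following hold on $Q(y)$:*

(i) *$f$ is Lipschitz, $p$ is $L_p$-Lipschitz, $\|p\|\le V$, and observations are $\nu$-accurate;*

(ii) *$\langle p(y),\nabla f\rangle\le-\lambda\|\nabla f\|^2-\gamma$ almost everywhere.*

*Then, with probability at least $1-\delta$, every iterate $y_k$ whose predecessors all lie in $\Omega$ satisfies*
$$f(y_k)\le f(y_0)+a-kh\gamma/2 .$$

*Proof.* Suppose $y_k\in\Omega$. Since $hV\le\sigma$, the cube $Q(y_k)$ contains all prices announced in iteration $k$, and it contains $y_{k+1}+[-\sigma,\sigma]^d$. By (ii), $f$ is $(V/\lambda)$-Lipschitz there.

Let $G_k$ be the value of $\hat G_k$ under exact observations. Then $\|G_k\|\le\sqrt d\,V/\lambda$ and $\|\hat G_k-G_k\|\le\sqrt d\,\nu/\sigma$. The entry $G_{k,m}$ is the average of $\partial_mf(z_k+\zeta)$ over $\zeta_m$. Writing $\mathbb E_k$ for expectation given the past, we obtain
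$$\bar G_k:=\mathbb E_kG_k=\mathbb E_k\nabla f(z_k+\zeta),\qquad\mathbb E_k\|G_k\|^2\le\Sigma_k:=\mathbb E_k\|\nabla f(z_k+\zeta)\|^2 .$$
For $F(y)=\mathbb E_\zeta f(y+\zeta)$, integration over $\theta$ gives $F(y_{k+1})-F(y_k)=h\langle\bar G_k,w_k\rangle$.

Put $p_k=p(y_k)$. Projection is nonexpansive, and $\|\cdot\|^2$ is $4V$-Lipschitz on the ball of radius $2V$. Therefore
$$\|w_{k+1}-p_{k+1}\|^2\le\|w_k-\lambda G_k-p_k\|^2+4V\big(\lambda\sqrt d\,\nu/\sigma+L_phV\big).$$
By (5), the last term is at most $\lambda\gamma$. So $\Phi_k=F(y_k)+\frac h{2\lambda}\|w_k-p_k\|^2$ satisfies $\Phi_{k+1}-\Phi_k\le h(Y_k+\gamma/2)$, where
$$Y_k=\langle\bar G_k-G_k,w_k\rangle+\langle G_k,p_k\rangle+\tfrac\lambda2\|G_k\|^2 .$$
By (ii), $\mathbb E_kY_k\le-\gamma-\lambda\Sigma_k/2$. From $|Y_k|\le V\|\bar G_k\|+(2+\sqrt d/2)V\|G_k\|$ we get
$$|Y_k|\le4dV^2/\lambda,\qquad\mathbb E_kY_k^2\le16dV^2\Sigma_k .$$
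Take $\beta=\lambda/(32dV^2)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E_ke^{\beta Y_k}\le e^{-\beta\gamma}$. Thus $\exp(\beta\sum_{j<k}(Y_j+\gamma))$, stopped when the iterates leave $\Omega$, is a nonnegative supermartingale. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On this event,
$$F(y_k)\le F(y_0)+\frac{hV^2}{2\lambda}+\frac h\beta\log\frac1\delta-\frac{kh\gamma}2\le F(y_0)+\frac a2-\frac{kh\gamma}2 .$$
Finally, for $k\ge1$ we have $|F-f|\le\sqrt d\,\sigma V/\lambda\le a/4$ at both $y_0$ and $y_k$. The case $k=0$ is trivial. $\blacksquare$

*Proof of Theorem 1.* We prove part 1 in four steps, using
$$\Omega=\{y:\ y\ge(-B+2\sigma)\mathbf 1,\ \ n(y)\ge4A\ell,\ \ f(y)\le f(y_0)+a\}.$$

*Step 1: Prices near $\Omega$ are admissible and have small cost.* Suppose $y\ge-B\mathbf 1$ and $f(y)\le f(y_0)+a$. Then $J(y)+\tau\langle\xi,y-y_0\rangle\le2a$ and $\langle\xi,y-y_0\rangle\ge-\Lambda$. Hence
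$$J(y)\le2a+\tau\Lambda\le\epsilon/4,\qquad\langle\xi,y-y_0\rangle\le A/d.\tag{10}$$
For $y\in\Omega$, every district is served because $\sqrt{J(y)}<\xi_{\min}$. So $y\le H\mathbf 1$ by (3), and $Q(y)\subset\Pi$.

On $Q(y)$ we have $n\ge4A\ell-2d\ell\sigma\ge2A\ell$. Thus Lemma 1 applies, observations are $\nu$-accurate, and
$$\sqrt J\le\sqrt\epsilon/2+2d\sigma/A\le3\sqrt\epsilon/4 .$$
Since $\nu\le\epsilon/4$, every realized cost on $Q(y)$ is at most $\epsilon$.

*Step 2: The tilted cost has a descent direction.* Put $q=\tau\xi$ and $p=g-Aq$. Condition (i) of Lemma 2 follows from Step 1 and Lemma 1, and the condition on $\sigma$ follows from (4).

For $y\in\Omega$ and $\pi\in Q(y)$, we have $\|g(y)-g(\pi)\|\le2\sqrt d\,\sigma L_p\le A\|q\|/2$, because $\|q\|\ge\tau/\sqrt d$. Using both parts of (9), for almost every such $\pi$,
$$\begin{aligned}\langle p(y),\nabla f\rangle&=\langle g(\pi),\nabla J\rangle+\langle p(y)-g(\pi),\nabla J\rangle+\langle p(y),q\rangle\\&\le-A\|\nabla J\|^2+\tfrac32A\|q\|\,\|\nabla J\|-A\|q\|^2\\&\le-\tfrac A4\big(\|\nabla J\|^2+\|q\|^2\big)\le-\lambda\|\nabla f\|^2-\gamma .\end{aligned}$$
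This is condition (ii). From now on, we work on the event of Lemma 2.

*Step 3: The market cannot collapse.* Either the algorithm stops at once or $y_0\in\Omega$. Suppose $y_0,\dots,y_{k-1}\in\Omega$. Then $y_k\in Q(y_{k-1})\subset\Pi$, and $y_k$ satisfies (10) by Lemma 2.

Write $\bar n=n(y_0)\ge8A\ell$ and $n'=n(y_k)$. If $n'<\bar n/2$, then (2) gives
$$\begin{aligned}\frac{2A\bar n}d<\frac{(\bar n-n')^2}{d\ell}&\le\langle y_k-y_0,X(y_0)-X(y_k)\rangle\\&=(\bar n-n')\langle\xi,y_k-y_0\rangle+\langle y_k-y_0,\bar n\,r(y_0)-n'r(y_k)\rangle\\&\le\frac{A\bar n}d+\Lambda\bar n\sqrt{d\epsilon}\le\frac{2A\bar n}d,\end{aligned}$$
a contradiction. Hence $n(y_k)\ge4A\ell$, and $y_k\in\Omega$ unless the algorithm stops.

Also $f(y_k)\ge f(y_0)-a-\tau\Lambda$. Lemma 2 therefore gives
$$k\le\frac\epsilon{2h\gamma}=\mathcal O\big(d^4\kappa^4\epsilon^{-2}\log(3/\delta)\big).$$
Each iteration takes $2d$ rounds, and $J(\hat\pi)\le\epsilon/4$ by (10).

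*Step 4: The output is nearly largest.* We use only that $J(\hat\pi)\le\epsilon$ and that $\hat\pi_m<1-B$ for some $m$. Put $n_+=n(\hat\pi)(1+\sqrt\epsilon/\xi_{\min})$, so that $X(\hat\pi)\le n_+\xi$. If $n_+\ge n^*$, then (6) follows. Otherwise
$$X(\hat\pi)+(n^*-n_+)\xi_me_m\le n^*\xi .$$
Scaling down a profile of load $n^*\xi$ district by district shows that the left side is the load of some $x'\in\mathcal X$. Inserting $x'$ into (1) gives
$$(B-1)(n^*-n_+)\xi_m\le H\|x'-x^*(\hat\pi)\|_1\le2HM,$$
which proves (6).

We turn to part 2. Let $Z_m(\pi_m)$ be the equilibrium load of the game on district $m$ alone, with action sets $[0,\mu]$. By (2), (3) and Assumption 3, $Z_m$ is nonincreasing and $\ell$-Lipschitz, with $Z_m(H+1)=0$ and $Z_m(0)\ge\mu$. Below total size $\mu$, only nonnegativity constraints can bind, and the equilibrium conditions split by district. Thus
$$\sum_mZ_m(\pi_m)<\mu\ \text{ or }\ n(\pi)<\mu\quad\Longrightarrow\quad X(\pi)=(Z_m(\pi_m))_{m=1}^d.\tag{11}$$

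By the choice of $\rho$, some trial has $Z_1(b)\in[\mu\xi_1/4,\mu\xi_1/2]$. We show that this trial, if reached, succeeds with probability at least $1-\delta$.

During the scan of district $m$, the ratio $\phi=Z_m/(Z_1+Z_m)$ starts at zero and grows by at most $\omega$ per step. While $\phi\le\phi_m$, we have $Z_m\le\mu\xi_m/2$. So the scanned price is positive, (11) applies, and the exact cost is $\psi_m(\phi)$. The size is at least $\mu/(4d)$, so the observation error is at most $\nu<2\omega^2$.

The quadratic $\psi_m$ has leading coefficient $2$, and its minimizer $(1-\xi_1+\xi_m)/2$ is at least $\phi_m$. The scan therefore cannot stop at $\phi\le\phi_m-3\omega$, and it must stop at any $\phi\in[\phi_m-\omega,\phi_m]$. It ends with $\phi\in[\phi_m-3\omega,\phi_m]$. Since $\phi_m\le1/2$, the ratio $Z_m/Z_1$ is then within $12\omega$ of $\xi_m/\xi_1$.

Put $n'=Z_1(b)/\xi_1\ge\mu/4$. By (11), each entry of $X(y_0)$ is within $12\omega n'$ of the corresponding entry of $n'\xi$. Hence $n(y_0)\ge n'/2\ge\mu/8$, and (7) gives $J(y_0)\le(24d\omega)^2=a$. By part 1, with probability at least $1-\delta$ this trial is not abandoned and its final observed cost is at most $\epsilon/4+\nu\le\epsilon/2$.

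An earlier trial may also return a vector $\hat\pi$. That vector has an entry $\hat\pi_m<-B+2\sigma$, so (11) gives
$$n(\hat\pi)\ge\min\{\mu,Z_m(2\sigma)\}\ge\mu/2 .$$
Its final observation is thus $\nu$-accurate. So $J(\hat\pi)\le3\epsilon/4$, and Step 4 applies.

There are $\mathcal O(d\kappa)$ trials. Each uses $\mathcal O(d^2\kappa/\omega)$ scanning rounds, where $1/\omega=\mathcal O(d\sqrt{d\kappa/\epsilon})$, and at most one other round of cost above $\epsilon$. This gives both counts. $\blacksquare$

Theorem 1 has the same $\epsilon^{-2}$ dependence as [1], with a polynomial in place of the information gain. It also selects the equilibrium and controls individual rounds. In exchange, it is specific to linear prices and the distribution cost, and it requires equilibrium errors of order $\epsilon^{5/2}$.

### B. The role of the price cap

Algorithm 2 begins by pricing followers out of the market. Slightly lowering the cap removes this option, and then even one approximate equilibrium can be hard to find.

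**Theorem 2.** *For every $d\ge2$ and $H\ge2$, there are $2^{d-1}$ games with a uniform target that satisfy Assumptions 1 and 3 with $N=1$, $\alpha=1/8$, $\mu=1$ and $M=d$. Each has a price vector in $[0,1/2]^d$ with zero cost and size $n^*$. Consider any randomized leader with exact feedback and unlimited subsidies whose prices never exceed $H-1$. In one of these games, the probability that it attains a cost below $1/d^2$ within $T$ rounds is at most $T2^{1-d}$.*

*Proof.* Let $\mathcal D=\{\mathbf 1+z:\mathbf 1^\top z=0,\ \|z\|\le1\}$, and let $\mathcal X_1$ consist of the nonnegative vectors lying below some point of $\mathcal D$. For $b\in\{0,1/2\}^d$ with $b_1=0$, set
$$u_1(x)=\sum_m\big((H-b_m)x_m-x_m^2/16\big).$$
Since $[0,1]^d\subset\mathcal X_1\subset[0,2]^d$, the assumptions hold.

If $\pi\le(H-1)\mathbf 1$, every marginal profit is at least $1/4$, so the response lies in $\mathcal D$. There the utility is a constant minus $\langle b+\pi,z\rangle+\|z\|^2/16$. The optimal $z$ is the projection of $-8P(b+\pi)$ onto the unit ball, and
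$$J(\pi)=d^{-2}\min\{1,\,64\|P(b+\pi)\|^2\}.$$
The price $\frac12\mathbf 1-b$ has zero cost and size $d=n^*$.

For $b\ne b'$, the vector $b-b'$ has a zero entry and an entry $\pm1/2$, so $\|P(b-b')\|\ge1/\sqrt8>1/4$. The sets $\{J<1/d^2\}$ of the different games are therefore disjoint.

Fix the leader's randomness, and consider the $T$ prices it announces when every answer is $1/d^2$. They meet at most $T$ of these sets. In every other game, this is the actual run. Averaging over $b$ and the randomness proves the claim. $\blacksquare$

## V. Coordination of ride-hailing companies: Sharper guarantees

We return to the market of Section III. Below, $\mathrm{poly}$ denotes a polynomial in $d$, $N$, $M$, $1/\mu$, $1/\xi_{\min}$ and the bounds on $W_m^{\pm1}$ and $\Delta_m^{\pm1}$, which the leader knows.

**Theorem 3.** *In the ride-hailing market, the following hold under Assumption 2.*

1) *If $B=2NH+1$, the output in Theorem 1 satisfies $n(\hat\pi)\ge n^*-M\sqrt\epsilon/\xi_{\min}$.*

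2) *Suppose $x_{i,\max}\ge M_i$ for all $i$, $B=0$, and $\eta\le1/(T\,\mathrm{poly})$. There is an algorithm that, with probability at least $1-\delta$, has*
$$R^T\le\mathrm{poly}\cdot\log(3/\delta)$$
*and satisfies $n(\pi^t)=M$ in every round after the first $\mathrm{poly}\cdot\log(3/\delta)$.*

*Proof.* For part 1, suppose that $n_+<n^*$ in Step 4. Let $x'$ be the profile found there, and let $x=x^*(\hat\pi)$.

Send flow $\mathbf 1^\top(x_i'-x_i)$ from a source to each company $i$, and flow $x'_{i,j}-x_{i,j}$ from company $i$ to each district $j$. Reverse the arcs with negative flow and delete those with zero flow. District $m$ is the only sink, so there is a simple directed path from the source to $m$.

Pushing a small amount along this path keeps $x$ feasible, since each entry or company total that changes moves toward its value in $x'$. The push changes at most $2N-1$ entries and changes only the load of $m$. Hence (1) gives $\hat\pi_m\ge-(2N-1)H$. This contradicts $\hat\pi_m<-2NH$, so $n_+\ge n^*$.

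For part 2, first run Algorithm 2 with failure probability $\delta/2$ and the fixed accuracy
$$\epsilon_0=\min\{\xi_{\min}^2/4,\ \underline H,\ d^{-3}\kappa^{-2}\}.$$
This takes $\mathrm{poly}\cdot\log(3/\delta)$ rounds, and some entry of the output $\hat\pi$ is below $\underline H$.

Whenever a price is below $\underline H$, every company deploys its whole fleet. The equilibrium then equals that of the restricted game with constraints $\mathbf 1^\top x_i=M_i$, which is unchanged by a common shift of prices. The leader can thus evaluate the restricted game at any $\pi$ by announcing
$$\pi^\circ=\pi-(\min_m\pi_m)\mathbf 1 .$$
It does so from now on, and $J$ denotes the cost of the restricted game. We have $J(\hat\pi)\le\epsilon_0$. Inequality (2) and both lemmas apply to this game, with $n=M$. If $J(\pi)<\xi_{\min}^2$, then $\pi^\circ\in[0,H]^d$ by (3).

Let $c_i$ be the multiplier of company $i$'s fleet constraint. The equilibrium conditions give
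$$x_{i,m}=\max\{0,\ S_m-S_m^2(\pi_m+c_i)/W_m\}.$$
The companies' allocations are therefore ordered coordinatewise, and a fixed company $i$ with the largest fleet is present in every served district. On the open set $\{J<\xi_{\min}^2\}$, it follows that $v_i(x^*(\pi))+\pi\in\mathbb R\mathbf 1$. Hence on this set
$$\|P(\pi-\pi')\|\le L\|x^*(\pi)-x^*(\pi')\| .$$
By (2), $\langle z,Dz\rangle\ge\alpha\|Pz\|^2/L^2$. Since $Pg=r$, we obtain $\langle g,\nabla J\rangle\le-\chi J$ with $\chi=\min\{1,2\alpha/(ML^2)\}$. Averaging with (9) yields
$$\langle g,\nabla J\rangle\le-\tfrac A2\|\nabla J\|^2-\tfrac\chi2J.\tag{12}$$

We now describe a stage that improves $J(y_0)\le\epsilon\le\epsilon_0$ to $J\le\epsilon/2$. Run Algorithm 1 with $\tau=0$ and
$$a=\epsilon,\quad\lambda=\frac A4,\quad\gamma=\frac{\chi\epsilon}{32},\quad V=4\sqrt{d\epsilon},\quad\sigma=\frac{A^{3/2}\sqrt{\chi\epsilon}}{64d^{3/2}} .$$
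Replace its stopping rule by evaluating $y_k$ and stopping if the observed cost is at most $3\epsilon/8$. Here $\nu\le\epsilon/8$ and $\nu\ge\epsilon/\mathrm{poly}$. By (8), observations are $\nu$-accurate as long as $\epsilon>1/T$.

Take $p=g$ and $\Omega=\{\epsilon/4\le J\le2\epsilon\}$. For $y\in\Omega$, Lemma 1 shows that on $Q(y)$,
$$\epsilon/8\le J\le3\epsilon,\qquad\|g-g(y)\|\le\sqrt{A\chi\epsilon}/8 .$$
Then (12) and Young's inequality give
$$\langle g(y),\nabla J\rangle\le-\tfrac A4\|\nabla J\|^2+\tfrac{\chi\epsilon}{64}-\tfrac{\chi\epsilon}{16}\le-\lambda\|\nabla J\|^2-\gamma .$$
Lemma 2 therefore applies, say with failure probability $\delta'$, and gives $J(y_k)\le2\epsilon-kh\gamma/2$. An iterate that fails the stopping test has $J>\epsilon/4$, so it lies in $\Omega$. An iterate that passes has $J\le\epsilon/2$.

The stage thus ends within $128/(h\chi)$ iterations. By (5), $h$ does not depend on $\epsilon$. The stage takes $\mathrm{poly}\cdot\log(3/\delta')$ rounds, each of cost at most $4\epsilon$.

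Run stages with $\epsilon_j=2^{-j}\epsilon_0$ and $\delta_j=2^{-j-2}\delta$ while $\epsilon_j>1/T$, and then repeat the last shifted price vector. The regret after Algorithm 2 is at most
$$2+\sum_{j\ge0}4\epsilon_j\,\mathrm{poly}\cdot\log(3/\delta_j)\le\mathrm{poly}\cdot\log(3/\delta).$$
Every vector announced after Algorithm 2 has a zero entry, so its equilibrium deploys the whole fleet. $\blacksquare$

## VI. Conclusion

A cost that measures only proportions leaves the size of the market undetermined. We showed that the leader can nevertheless nearly maximize this size from cost observations alone, because a tilt along the target removes every stationary point of a nonempty market. For separable revenues, the number of rounds is polynomial when prices can exceed the marginal revenues, and it can be exponential under a slightly lower cap.

We have not shown that the rate $\epsilon^{-2}$ or the powers of $d$ are optimal. It also remains open whether a first equilibrium can be found efficiently for nonseparable revenues, or for the specific market of [1] under a low price cap.
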